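# Linear lower bounds for matroid covering by reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction of a matroid $M$ is a loopless matroid on the same ground set whose independent sets are independent in $M$. We prove that for every $s\ge 3$ there are constants $k$ and $c>0$ with the following property. Over every field there are arbitrarily large representable matroids of covering number at most $k$ for which every reduction without an $M(K_{s+1})$ restriction has covering number at least $cn$, where $n$ is the number of elements. This applies to all reductions to partition matroids and to base orderable matroids. Over $GF(2)$, any fixed simple binary matroid can take the place of $M(K_{s+1})$. The constant $k$ is large. For reductions to partition matroids it can be lowered to 2 if representability is not required.

## 1 Introduction

The covering number $\chi(M)$ of a loopless matroid $M=(S,\mathcal I)$ is the least number of independent sets whose union is $S$. For a graphic matroid it is the arboricity of the graph. A simple way to cover $M$ is to split $S$ into small classes so that every transversal of the classes is independent. One then takes one element from each class, round after round. The algorithms GA and FMA of [1] work in this way, and they achieve a constant ratio on several classes of matroids.

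More generally, a *reduction* (or weak-map image) of $M$ is a loopless matroid $N$ on $S$ whose independent sets are independent in $M$. Every cover of $N$ is a cover of $M$. So one would like to find a reduction that has a simple structure and a small covering number. The algorithms of [1] find reductions to partition matroids.

Bérczi, Schwarcz and Yamaguchi [6] showed that graphic matroids, paving matroids and gammoids reduce to partition matroids with $\chi(N)\le 2\chi(M)$ (see also [12]). They conjectured the same for all matroids, and they also proposed reductions to strongly base orderable matroids. Abdolazimi, Karlin, Klein and Oveis Gharan [2] and Leichter, Moseley and Pruhs [14] refuted the conjecture with binary projective geometries. There the loss is a factor $\Theta(\log n)$, where $n=|S|$, and the covering number is already $\Theta(n/\log n)$. We know of no larger lower bound on the loss, except under additional requirements such as preserving the rank [5]. This left room for a polylogarithmic ratio in general, for a bound depending only on $\chi(M)$, and for a constant ratio over the reals.

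We show that none of these exists, even when far more than partition matroids is allowed. Over every field we construct matroids of bounded covering number for which every reduction avoiding a fixed clique restriction has covering number $\Omega(n)$ (Theorem 4.4). This order is the largest possible, since putting all elements in one class gives $n$. For simple binary matroids the same conclusion holds for every restriction-closed target class that does not already contain them all (Corollary 5.4).

Section 3 extends Gallai's theorem on colourings without rainbow triangles to labellings by matroid elements. It shows that locally a reduction is dominated by a set of small rank. Section 4 joins many local pieces along a high-dimensional expander and forces one flat of bounded rank to meet a constant fraction of them.

## 2 Preliminaries

We write $S(N)$, $\rho$ and $\mathrm{cl}$ for the ground set, rank function and closure of a matroid $N$. For other terms see [16]. Partition matroids have capacity one in each class, so their covering number is the size of a largest class. A *$Q$ restriction* of $N$ is a restriction isomorphic to $Q$. A set is *rainbow* if its members have distinct colours or labels.

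By Edmonds' theorem [8],
$$\chi(N)=\max_{X\neq\emptyset}\lceil |X|/\rho(X)\rceil .$$
We use two further results.

**Theorem 2.1** (Gallai [9], see [10]). *Colour the edges of a finite complete graph on at least two vertices so that no triangle is rainbow. Then the vertices can be partitioned into at least two parts so that any two parts are joined in a single colour, and at most two colours occur between parts.*

**Theorem 2.2** (Kaufman and Oppenheim [13, Theorem 1.4]). *For every $D\ge3$ and $\lambda_0>0$ there is a number $\kappa$, and there are arbitrarily large finite sets $V$ with a family of $D$-subsets, called facets, such that:*

1. *Every vertex lies in exactly $\kappa$ facets.*
2. *Let $\tau$ be a subset of a facet with $0\le|\tau|\le D-2$. Weight each pair $\{u,w\}\subseteq V-\tau$ by the number of facets containing $\tau\cup\{u,w\}$, and discard isolated vertices. The random walk on this weighted graph has second largest eigenvalue at most $\lambda_0$.*

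## 3 Labellings of abelian groups

In this section we describe the local structure of a reduction. The closest earlier results are Theorem 2.1, the work of Lucas on rank-preserving weak maps [15], and the work of Hales and Straus on colourings of projective planes [11].

### 3.1 A general structure theorem

Let $G$ be a finitely generated abelian group and $N$ a simple matroid. Here $N$ may be infinite, in which case it is given by the ranks of its finite subsets. A *labelling* is a map $f:G\to S(N)\cup\{0\}$, where $0\notin S(N)$, such that for all $a,b\in G$:

* (L1) $f(0)=0$ and $f(-a)=f(a)$.
* (L2) If $f(a)=0$, then $f(a+b)=f(b)$.
* (L3) If $f(a),f(b),f(a+b)$ are three distinct elements of $N$, then they form a circuit.

We call $f$ *faithful* if only $0$ has label $0$. In that case we give the edge $xy$ of the complete graph on $G$ the label $f(xy):=f(x-y)$. Condition (L3) then says:

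$(*)$ If two edges of a triangle have distinct labels $p$ and $q$, then the third label lies in $\mathrm{cl}\{p,q\}$.

A vertex $z\notin U$ is *uniform* on $U$ if all its edges to $U$ have the same label. The set $U$ is a *module* if every vertex outside it is uniform on it. Intersections and translates of modules are modules. A subgroup is a module exactly when $f$ is constant on each of its other cosets. We call $f$ *prime* if it is faithful and $G$ is the only module with at least two elements.

**Lemma 3.1** *Let $f$ be faithful, and suppose that no subgroup other than $\{0\}$ and $G$ is a module. Then either $f$ is prime, or $f$ is constant outside some proper subgroup.*

*Proof.* Say that a label $\gamma$ *splits* a set if the set has a partition into two nonempty parts with all edges between them labelled $\gamma$. Any two such partitions have a common crossing edge, so at most one label splits a given set.

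Suppose that two modules $X,Y$ *overlap*, meaning that $X-Y$, $X\cap Y$ and $Y-X$ are all nonempty. Then $X\cup Y$ is a module. For $a,b,c$ taken from these three sets we have $f(ab)=f(ac)=f(bc)$. Hence all edges between the three sets have one label. This label splits both $X$ and $X\cup Y$.

Assume that $f$ is not prime. Then for some $x\ne0$ the smallest module $X$ containing $\{0,x\}$ is not $G$. The reflection $z\mapsto x-z$ preserves edge labels, so it fixes $X$. No translate of $X$ properly contains $X$. Indeed, reflecting $X\subsetneq X+g$ gives $X\subsetneq X-g$, that is, $X+g\subsetneq X$.

If $z\notin\langle X\rangle$ and $y\in X$, then $f(z)=f(z-y)$. So the subgroup $\langle X\rangle$ is a module, and therefore it equals $G$.

Take any $z\notin X$. Since $X$ contains $0$ and generates $G$, there are translates $X=X_0,X_1,\dots,X_\ell$ of $X$ such that consecutive ones meet and $z\in X_\ell$. Put $U_i=X_0\cup\dots\cup X_i$. Whenever $U_i\ne U_{i-1}$, the sets $U_{i-1}$ and $X_i$ overlap, because $X_i$ does not properly contain $X$. By induction every $U_i$ is a module. At each such step, one label joins $U_i-U_{i-1}$ to $U_{i-1}$ and splits both $U_{i-1}$ and $U_i$. All these labels therefore equal the unique label $\gamma$ that splits $X$.

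Thus every edge leaving $X$ has label $\gamma$. The elements with other labels generate a subgroup contained in $X$, and $f=\gamma$ outside this subgroup. □

**Lemma 3.2** *Let $f$ be prime.*

1. *If at least three labels occur on edges, then some triangle is rainbow.*
2. *Let $C\subseteq G$ be a finite set with $|C|\ge3$ in which every triangle is rainbow. Let $F$ be the closure of the labels of its edges. If some edge has its label outside $F$, then there is a vertex $z\notin C$ whose edges to $C$ have distinct labels, all outside $F$.*

*Proof.* To *grow* a set is to add to it one vertex that is not uniform on it. Start from a set with at least two elements. The sets obtained by growing it finitely often are closed under finite unions, so their union is a module and equals $G$. Hence every finite set lies in one of them.

(1) Suppose that no triangle is rainbow and that nonzero $x_1,x_2,x_3$ have distinct labels. Grow $\{0,x_i\}$ to a finite set $U_i$ containing $x_1,x_2,x_3$. Apply Theorem 2.1 to $U=U_1\cup U_2\cup U_3$. A part containing $0$ and $x_i$ would contain $U_i$, hence every $x_j$, hence all of $U$. So the three edges $0x_i$ all run between parts, a contradiction.

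(2) Call an edge, or a nonzero element of $G$, *blue* if its label is in $F$, and *red* otherwise. By $(*)$, in a triangle with exactly one red edge the two blue edges have the same label. Suppose that the required vertex does not exist, and consider any $z\notin C$.

If $za$ is blue and $zb$ is red, with $a,b\in C$, then $f(za)=f(ba)$. The edges of $C$ at $a$ have distinct labels, so $b$ is unique. Thus $f(za)=f(ba)$ for all $a\in C-\{b\}$. We then call $z$ a *twin* of $b$.

If all edges from $z$ to $C$ are red, then two of them, say $za$ and $zb$, share a label. Suppose that some $zc$ had another label. The line through these two labels would contain the distinct blue labels $f(ac)$ and $f(bc)$, and so it would lie in $F$. This is impossible, so $z$ is uniform on $C$.

We claim that this last case does not occur. Consider the following property of a set $U$: every vertex outside $U$ is either uniform on $U$ or has two blue edges to $U$ with distinct labels. We have just seen that $C$ has this property. Suppose that $U$ has it, and grow $U$ by a vertex $d$. Then $d$ has edges to $U$ with distinct blue labels $p,q$. Let $z$ be uniform on $U$ with label $\gamma$.

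* If $\gamma\in F$, then $\gamma$ differs from $p$ or from $q$. So $zd$ is blue by $(*)$.
* If $\gamma\notin F$, then $f(zd)$ lies on the two distinct lines $\mathrm{cl}\{\gamma,p\}$ and $\mathrm{cl}\{\gamma,q\}$. So $f(zd)=\gamma$.

Hence the property persists, and a uniform vertex with red edges stays uniform. Such a vertex would never be added, although every vertex can be reached by growing $C$. This proves the claim.

Let $C'$ be the set of nonzero differences of elements of $C$, and put
$$Z=\{z\in G: f(z+w)=f(w)\text{ for all }w\in C'\}.$$
If $y$ is red and $b\in C$, then $y+b$ lies outside $C$ and has a red edge to $b$. By the claim it is a twin of $b$. So $Z$ contains all red elements, and it also contains $0$.

Let $z\in Z$, let $y$ be red, and let $w\in C'$. Using a third vertex of $C$, write $w=w_1+w_2$, where $w_1,w_2\in C'$ have distinct labels. Then $z+w_1$ and $y+w_2$ have distinct blue labels, so their sum $z+y+w$ is nonzero and blue. It differs from the blue element $z+w$ by the red element $y$. Hence both have label $f(w)$. This shows that $z+y\in Z$.

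Consequently $Z$ contains the subgroup $H$ generated by the red elements. If $z\notin H$ and $y$ is red, then $z$ and $z+y$ are blue and have the same label. So $H$ is a nonzero module, and $H=G$. But $-w\notin Z$ for $w\in C'$, a contradiction. □

From now on fix $s\ge3$. We treat two cases together. In the *general case*, $Q=M(K_{s+1})$. In the *binary case*, $Q=PG(s-1,2)$, and we also assume that $f(2a)=0$ for all $a$ in a generating set of $G$.

**Theorem 3.3** *In either case, suppose that $N$ has no $Q$ restriction and that the labelling $f$ is not identically $0$. Then $G$ has a proper subgroup $H$ such that the labels of the elements outside $H$ are nonzero and form a set of rank less than $s$.*

*Proof.* By (L1) and (L2), $f^{-1}(0)$ is a proper subgroup, and $f$ is constant on its cosets. Choose a maximal proper subgroup $H\supseteq f^{-1}(0)$ subject to $f$ being constant on every coset other than $H$. It exists because $G$ is finitely generated. The induced faithful labelling of $G/H$ satisfies the hypothesis of Lemma 3.1. Passing to this quotient, we may assume that $f$ is prime. It remains to show that the edge labels have rank less than $s$. Suppose not. By Lemma 3.2(1) there is a rainbow triangle $\{0,a,b\}$.

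In the general case we build, for $j=2,\dots,s$, a set $C$ of $j+1$ vertices whose edge labels are distinct and have rank $j$. We start with the triangle. For $j<s$ we add the vertex $z$ given by Lemma 3.2(2). The labels stay distinct, and by $(*)$ the rank rises by exactly one.

Consider the final set. All its triangles are circuits, so every edge lies in the closure of any path joining its ends. Hence cycles are dependent and spanning trees are spanning. The rank is $s$, so spanning trees are also independent. The labels therefore form an $M(K_{s+1})$ restriction.

In the binary case $G$ is a vector space over $GF(2)$. We build subspaces $C$ of dimension $j$ whose nonzero elements have distinct labels of total rank $j$. We start with $\langle a,b\rangle$ and pass from $C$ to $C\cup(z+C)$, with $z$ from Lemma 3.2(2). In the final subspace all triples $x,y,x+y$ of nonzero elements give circuits. So the closure of a set of labels includes the labels of its nonzero linear combinations. As before, linearly dependent sets are dependent and linear bases are independent. This gives a $PG(s-1,2)$ restriction.

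Both cases contradict the hypothesis. □

### 3.2 A finite version

Let $B_R$ be the set of vectors in $\mathbb Z^d$ of $\ell_1$-norm at most $R$. A labelling of $B_R$ is a map that satisfies (L1)–(L3) whenever the vectors involved lie in $B_R$. In the binary case we also require $f(2e)=0$ for every unit vector $e$.

**Corollary 3.4** *For every $d\ge2$ there is $R=R(d,s)\ge d$ such that the following holds in both cases. Let $f$ be a labelling of $B_R$ in a simple matroid with no $Q$ restriction, and suppose that some unit vector has a nonzero label. Then $\mathbb Z^d$ has a proper subgroup $H$ such that $f(B_d\setminus H)$ avoids $0$ and has rank less than $s$.*

*Proof.* Otherwise one of the two cases has counterexamples $f_R$ for arbitrarily large $R$. By a diagonal argument, pass to a subsequence along which the rank of $f_R(X)\setminus\{0\}$ is eventually constant for every finite $X\subseteq\mathbb Z^d$. The limits form the rank function of a matroid on $\mathbb Z^d$. Send its loops to $0$ and its other elements to their parallel classes.

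This map is a labelling in a simple matroid with no $Q$ restriction, since any violation would involve only finitely many ranks. Some unit vector has a nonzero label. Let $H$ be given by Theorem 3.3. The set $B_d\setminus H$ is finite, so the same $H$ works for $f_R$ when $R$ is large in the subsequence. This is a contradiction. □

## 4 A lower bound for matroid covering

### 4.1 Three probabilistic lemmas

The first lemma is the standard construction of a low-density parity-check code with unique-neighbour expansion (compare [17]). Put $\delta=10^{-6}$.

**Lemma 4.1** *Every set of size $\Delta$ has a family of at most $\Delta/8$ subsets, called checks, such that every nonempty set of at most $\delta\Delta$ elements meets some check in exactly one element.*

*Proof.* We may assume $\Delta\ge1/\delta$. Take $h=\lfloor\Delta/8\rfloor\ge\Delta/9$ checks. Each element makes four independent uniform choices of a check and joins those it chooses. If a $j$-set meets no check exactly once, then at least $2j$ of its $4j$ choices repeat an earlier choice. For $j\le\delta\Delta$, the expected number of such $j$-sets is at most
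$$(\mathrm e\Delta/j)^j\,2^{4j}\,(4j/h)^{2j}\le(60000\,j/\Delta)^j\le0.06^{\,j}.$$
These bounds sum to less than 1. □

The second lemma is a form of the known expansion of swap walks [3, 7]. Given $J\ge2$ and $\lambda>0$, apply Theorem 2.2 with $\lambda_0=\lambda/J^2$ and $D=J+\lceil1/\lambda_0\rceil$. Choose a uniformly random facet and order it at random. Let $v_1,\dots,v_J$ be its first $J$ vertices. This sequence is exchangeable, and each $v_i$ is uniform on $V$. Write $v_I=(v_i)_{i\in I}$.

**Lemma 4.2** *Let $I_0,I,I'\subseteq\{1,\dots,J\}$ be disjoint, and condition on any possible value of $v_{I_0}$. If the event $A$ depends only on $v_I$ and the event $B$ only on $v_{I'}$, then*
$$\Pr[A\cap B]\le\Pr[A]\Pr[B]+\lambda\sqrt{\Pr[A]\Pr[B]}.\tag{1}$$

*Proof.* It suffices to prove, for all $I_0$ and all real functions $g(v_I)$ and $h(v_{I'})$, that
$$|\mathrm{Cov}(g,h)|\le|I||I'|\,\lambda_0\sqrt{\mathrm{Var}\,g\;\mathrm{Var}\,h}.$$
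We use induction on $|I|+|I'|$.

Suppose that $|I|=|I'|=1$. The two vertices form a stationary step of a walk from Theorem 2.2. The sum of an eigenfunction over the $D-|I_0|$ remaining vertices of the facet has nonnegative variance. Hence every eigenvalue is at least $-1/(D-|I_0|-1)\ge-\lambda_0$. So all nontrivial eigenvalues have absolute value at most $\lambda_0$, and the bound follows.

Otherwise we may assume $|I|\ge2$. For $i\in I$,
$$\mathrm{Cov}(g,h)=\mathbb E\,\mathrm{Cov}(g,h\mid v_i)+\mathrm{Cov}(\mathbb E[g\mid v_i],h).$$
By induction and the Cauchy–Schwarz inequality, the two terms obey the bound with coefficients $(|I|-1)|I'|$ and $|I'|$ in place of $|I||I'|$. □

The third lemma turns a random flat into a fixed one.

**Lemma 4.3** *For every integer $r\ge1$ and every $\varepsilon>0$ there are $m$ and $\eta>0$ with the following property. Let $N$ be a finite simple matroid, and let $X_1,\dots,X_m$ be exchangeable random elements of $S(N)\cup\{0\}$. Suppose that:*

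* *events depending on disjoint sets of these variables satisfy (1) with $\lambda\le\eta$;*
* *there is a random flat $Y$ of rank at most $r$ with $\Pr[X_i\in Y]\ge\varepsilon$ for every $i$.*

*Then there are $1\le j\le r$ and a fixed flat $F$ such that $X_1,\dots,X_j$ is a basis of $F$ with probability at least $\eta$.*

*Proof.* Take $m=\lceil2r(r+1)/\varepsilon\rceil$ and $\eta=\varepsilon/(4\cdot3^m)$. With probability at least $\varepsilon/2$, at least $r(r+1)$ of the variables lie in $Y$. In that event, remove from these variables a basis of their span, then a basis of the span of the rest, and so on, $r+1$ times. The spans are nested and have ranks between $1$ and $r$. So two of them coincide.

There are at most $3^m$ pairs of disjoint index sets. Hence there is a fixed pair $I,I'$, both of some size $j\le r$, such that $X_I$ and $X_{I'}$ are bases of the same flat with probability at least $2\eta$. Let $q_F$ be the probability that $X_1,\dots,X_j$ is a basis of $F$. By exchangeability and (1),
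$$2\eta\le\sum_F(q_F^2+\eta q_F)\le\max_Fq_F+\eta.\qquad\square$$

### 4.2 The construction

We choose constants in the following order. They depend only on $s$.

* Put $t=1+256/\delta^2$ and $\varepsilon=1/(24t)$.
* Take $(m_1,\eta_1)$ from Lemma 4.3 for $(s,\varepsilon)$, and $(m_2,\eta_2)$ for $(s^2t,\varepsilon\eta_1)$.
* Put $J=(m_1+s)t+m_2$ and $\lambda=\min\{1/t,\eta_1,\eta_2\}$. These determine $D$ and $\kappa$ as in Section 4.1.
* Put $\Delta=\kappa(D-1)$ and $R=R(\Delta,s)$. Let $b$ be the size of $B_R\subseteq\mathbb Z^\Delta$, and put $k=8b$.

Steps 1–3 below are Tanner's construction of a code [18, 17]. We identify each edge with its unit vector.

**Construction**
**input:** a prime field $\mathbb F$, and a set $V$ with facets as in Section 4.1
**output:** a simple $\mathbb F$-representable matroid $M$

1. Form a multigraph $(V,E)$ with one edge $uv$ for every facet containing the distinct vertices $u$ and $v$. The set $E_v$ of edges at $v$ has size $\Delta$.
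2. For every $v$, choose checks on $E_v$ by Lemma 4.1.
3. Let $W_0$ be the quotient of $\mathbb F^E$ by the span of the indicator vectors of all checks.
4. Let $P\subseteq\mathbb Z^E$ be the union over $v$ of the balls $B_R\subseteq\mathbb Z^{E_v}$. For a subspace $Y$ of $W_0$, let $\nu(Y)$ be the number of vectors of $P$ whose image lies in $Y$.
5. Choose $Y$ maximizing $\nu(Y)-k\dim Y$. Put $W=W_0/Y$, and let $\varphi:\mathbb Z^E\to W$ be the natural map.
6. Output the matroid of the projective points $\langle\varphi(a)\rangle$ with $a\in P$ and $\varphi(a)\ne0$.

### 4.3 The lower bound

**Theorem 4.4** *For every $s\ge3$ there are constants $k$ and $c>0$ such that, over every field, there are arbitrarily large simple representable matroids $M$ with the following properties.*

1. *$\chi(M)\le k$.*
2. *Every reduction of $M$ with no $M(K_{s+1})$ restriction has covering number at least $c|S(M)|$.*

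*In characteristic 2 the matroids are binary, and (2) holds for every reduction with no $PG(s-1,2)$ restriction.*

*Proof.* Run the construction over the prime subfield. Use the binary case of Section 3 in characteristic 2, and the general case otherwise. This suffices because $PG(s-1,2)$ has an $M(K_{s+1})$ restriction.

*Step 1: the covering number and rank of $M$.* By the choice of $Y$, for every $j$-dimensional subspace of $W$ there are at most $kj$ vectors $a\in P$ such that $\varphi(a)$ is nonzero and lies in it. Hence $\chi(M)\le k$, and every element of $M$ comes from at most $k$ vectors of $P$.

There are at most $\Delta|V|/8=|E|/4$ checks. Also $k\dim Y\le|P|\le b|V|$, so $\dim Y\le|E|/4$. Therefore $M$ has rank $\dim W\ge|E|/2$, which grows with $|V|$.

Call a vertex *live* if $\varphi(e)\ne0$ for some edge $e$ at it. At least half of the edges have $\varphi(e)\neq0$. Since the multigraph is regular, at least half of the vertices are live.

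*Step 2: the local structure.* Let $N$ be a reduction of $M$ with no $Q$ restriction. From now on, ranks and closures are taken in the simplification of $N$. For $a\in P$ put $f(a)=0$ if $\varphi(a)=0$. Otherwise let $f(a)$ be the parallel class in $N$ of $\langle\varphi(a)\rangle$. Dependent sets of $M$ are dependent in $N$, so $f$ is a labelling on each of the balls forming $P$.

For a live vertex $v$, Corollary 3.4 gives a proper subgroup $H_v$ of $\mathbb Z^{E_v}$ such that
$$L_v=\{f(a):a\in\mathbb Z^{E_v}\setminus H_v,\ \|a\|_1\le\Delta\}$$
avoids $0$ and has rank less than $s$. For other vertices put $L_v=\emptyset$.

For live $v$ let $A_v=E_v\setminus H_v$. This set is nonempty because $H_v$ is proper. The indicator vector of a check at $v$ has label $0$, so it lies in $H_v$. Hence no such check meets $A_v$ exactly once, and Lemma 4.1 gives $|A_v|>\delta\Delta$.

Call the other ends of the edges in $A_v$ the *successors* of $v$. These edges have nonzero labels, so all successors are live. Given $v_i=v$, each other $v_j$ is a successor of $v$ with some probability $p\ge|A_v|/\Delta>\delta$.

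*Step 3: short cycles give dependencies.* We show that
$$\Pr\big[L_{v_1}\cap\mathrm{cl}(L_{v_2}\cup\dots\cup L_{v_t})\ne\emptyset\big]\ge2\varepsilon.\tag{2}$$

Let $T=\{v_1,\dots,v_t\}$. Call a live vertex of $T$ *poor* if it has fewer than $\delta(t-1)/2=128/\delta$ successors in $T$. Given $v_i=v$ with $v$ live, the number of its successors in $T$ has mean $(t-1)p$. By Lemma 4.2 and $\lambda\le1/t$, its variance is at most $2(t-1)p$. By Chebyshev's inequality, $v$ is poor with probability at most $8/(\delta(t-1))$.

So the expected number of poor vertices is at most $16/\delta$. With probability at least $3/4$ there are fewer than $64/\delta$ of them. The expected number of live vertices in $T$ is at least $t/2$, so with probability at least $1/3$ there are at least $t/4>64/\delta$ of them. Both events hold with probability at least $1/12$.

Suppose that both hold. Then some live vertex of $T$ is not poor, and every such vertex has a successor of the same kind. Hence there are distinct $u_1,\dots,u_\ell\in T$, with $\ell\ge2$, and edges $e_i\in A_{u_i}$ joining $u_i$ to $u_{i+1}$. Indices are taken modulo $\ell$.

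If $e_{i-1}\in A_{u_i}$ for some $i$, then $f(e_{i-1})$ lies in both $L_{u_{i-1}}$ and $L_{u_i}$. Otherwise $a_i=e_i-e_{i-1}$ lies outside $H_{u_i}$ for every $i$, and so $f(a_i)\in L_{u_i}$. The vectors $\varphi(a_i)$ are nonzero and sum to zero. Since $N$ is a reduction, either two of the labels $f(a_i)$ coincide or these labels form a dependent set.

In every case, one of $L_{v_1},\dots,L_{v_t}$ meets the closure of the union of the others. By symmetry, (2) holds with $1/(12t)=2\varepsilon$.

*Step 4: one label for each of many vertices.* Call $v$ *special* if the event in (2) has probability at least $\varepsilon$ given $v_1=v$. By (2), at least an $\varepsilon$ fraction of the vertices are special.

Condition on $v_1=v$, with $v$ special. Divide $v_2,v_3,\dots$ into consecutive blocks of length $t-1$. For $i\le m_1$, let $X_i$ be the first element of $L_v$, in a fixed order, that is spanned by the sets $L_w$ with $w$ in the $i$th block. Put $X_i=0$ if there is none.

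By Lemma 4.2 we can apply Lemma 4.3, with the flat $\mathrm{cl}(L_v)$ in the role of $Y$. It gives $j\le s$ and a fixed flat that has $X_1,\dots,X_j$ as a basis with probability at least $\eta_1$. Choose an element $p_v\in L_v$ in this flat. With conditional probability at least $\eta_1$, the element $p_v$ is spanned by the sets $L_w$ from the first $s$ blocks. Writing $h=s(t-1)$, we obtain
$$\Pr\big[v_1\text{ is special and }p_{v_1}\in\mathrm{cl}(L_{v_2}\cup\dots\cup L_{v_{h+1}})\big]\ge\varepsilon\eta_1.\tag{3}$$

*Step 5: one flat for many vertices.* Now drop the conditioning. For $i\le m_2$, let $X_i=p_{v_{h+i}}$ if $v_{h+i}$ is special, and $X_i=0$ otherwise. The random flat $\mathrm{cl}(L_{v_1}\cup\dots\cup L_{v_h})$ has rank at most $s^2t$. By (3) and exchangeability, it contains each $X_i$ with probability at least $\varepsilon\eta_1$.

Lemmas 4.2 and 4.3 give a fixed flat $F$ of rank at most $s^2t$ with $\Pr[X_1\in F]\ge\eta_2$. Thus $p_v\in F$ for at least $\eta_2|V|$ vertices $v$.

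Each $p_v$ is the label of a nonzero vector of $P$ supported on $E_v$. A nonzero vector is supported on $E_v$ for at most two vertices $v$, and each element of $M$ comes from at most $k$ vectors. So the parallel classes in $F$ together contain at least $\eta_2|V|/(2k)$ elements of $N$. Since $|S(M)|\le b|V|$,
$$\chi(N)\ge\frac{\eta_2}{2kbs^2t}\,|S(M)|.\qquad\square$$

The constant $k$ depends on the compactness argument in Corollary 3.4, and we have not estimated it.

## 5 Applications

### 5.1 Partition matroid

A partition matroid has no $M(K_4)$ restriction. So the case $s=3$ determines the worst-case order of the ratio for the approach of [1], however the classes are chosen.

**Corollary 5.1** *There are absolute constants $k$ and $c>0$ such that, over every field and for infinitely many $n$, there is a representable $n$-element matroid of covering number at most $k$ with the following property. Every partition of its ground set whose transversals are all independent has a class of size at least $cn$.*

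If representability is not required, covering number 2 suffices. The proof uses a truncated rank function in the manner of Balcan and Harvey [4].

**Theorem 5.2** *For every large even $n$ there is an $n$-element matroid of covering number 2 whose reductions to partition matroids all have covering number greater than $10^{-10}n$.*

*Proof.* Choose $2n$ independent uniformly random 200-subsets $C_1,\dots,C_{2n}$ of an $n$-set $S$. Let $\mu(X)$ be the number of $i$ with $C_i\subseteq X$. We show that two properties hold with probability tending to 1.

First, $\mu(X)\le|X|/10$ whenever $|X|\le0.9n$. Fix a size $xn\le0.9n$ with $x>0$, and put $h=\lceil xn/10\rceil$. The probability that some set of this size fails is at most
$$\binom n{xn}\binom{2n}h x^{200h}\le(20\,\mathrm e^{11}x^{189})^h\le(x^2/2)^h\le(10h/n)^2\,2^{-h}.$$
The sum over all sizes is $O(n^{-2})$.

Second, put $K=10^{10}$. Then every partition into classes of size at most $n/K$ has a rainbow $C_i$. By merging classes, it suffices to consider partitions into at most $K$ classes of size at most $2n/K$. For each of these, a given $C_i$ fails to be rainbow with probability at most $200^2/K$. The union bound gives $K^n(200^2/K)^{2n}=0.16^n$.

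Fix sets with both properties. The function $g(Y)=|Y|-\mu(Y)$ is submodular. Let $\rho(X)$ be the minimum of $n/2$ and all values $g(Y)$ with $X\subseteq Y$ and $|Y|\le0.9n$. Then $\rho$ is integral and monotone, and $|X|/2\le\rho(X)\le|X|$.

We check submodularity for a pair $X,X'$. It is immediate if $\rho(X)$ or $\rho(X')$ equals $n/2$. Otherwise let $Y,Y'$ attain the two minima. If $|Y\cup Y'|\le0.9n$, use the submodularity of $g$. If not, then
$$g(Y)+g(Y')-g(Y\cap Y')\ge|Y\cup Y'|-\mu(Y)-\mu(Y')\ge0.72n\ge\rho(X\cup X').$$

So $\rho$ is the rank function of a matroid of rank $n/2$ and covering number 2. Every $C_i$ is dependent in it, and the second property completes the proof. □

We do not know whether a linear bound holds for representable matroids of covering number 2.

### 5.2 Base orderable, paving and graphic matroids

Richer target classes do not help.

**Corollary 5.3** *Let $M$ be an $n$-element matroid given by Theorem 4.4 with $s=4$, and let $N$ be a reduction of $M$.*

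1. *If $N$ is base orderable, paving or cographic, then $\chi(N)\ge cn$.*
2. *If $N$ has a flat matrix in the sense of [1] with at most $w$ nonzero entries in each column, then $\chi(N)\ge cn/w$. In particular, $\chi(N)\ge cn/2$ if $N$ is graphic.*

*Proof.* The three classes in (1) are closed under restriction, and none of them contains $M(K_5)$ [16]. For (2), Theorem 3.2 of [1] states that FMA applied to such a matrix produces classes of size at most $w\chi(N)$. Their transversals are independent in $N$, and hence in $M$. So they define a reduction of $M$ to a partition matroid, and Theorem 4.4 applies. □

Part (1) includes all strongly base orderable matroids, and hence all gammoids, transversal matroids and laminar matroids.

### 5.3 Binary matroid

For binary matroids we obtain a dichotomy for all restriction-closed target classes.

**Corollary 5.4** *Let $\mathcal N$ be a class of matroids closed under isomorphism and restriction. Exactly one of the following holds.*

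1. *$\mathcal N$ contains every simple binary matroid.*
2. *There are constants $k$ and $c>0$, and arbitrarily large simple binary matroids $M$ with $\chi(M)\le k$, such that every reduction of $M$ in $\mathcal N$ has covering number at least $c|S(M)|$.*

*Proof.* If (1) holds then (2) fails, since every matroid is a reduction of itself. If (1) fails, then $\mathcal N$ omits a restriction of $PG(s-1,2)$ for some $s\ge3$. No member of $\mathcal N$ then has a $PG(s-1,2)$ restriction, and Theorem 4.4 over $GF(2)$ gives (2). □
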